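# Multidimensional Bisection: The Convergence of Screened Localisations in Two or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wood and Baritompa proved that the evaluation points and localisations of multidimensional bisection converge to the set of global minimisers, provided that block-sequential reduction is used. We show that for Lipschitz functions of two or more variables this strategy is not needed. Firstly, under their assumption on the initial simplex and a tie-breaking rule for spherical reduction, every strategy which drives the variation to zero has exactly the global minimisers as its accumulation points. Its localisations converge too, once screened by a test which uses no further evaluations. Secondly, we give rates for raw reduction with any strategy, and for complete reduction with the deepest point strategy. Thirdly, for complete reduction we construct a function on which the screened deepest point localisation has error $O(N^{-1/n})$ after $N$ evaluations, while the block-sequential error is at least of order $(\ln N)^{-2}$.

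**Key words.** Bisection, global optimisation, Lipschitz function, simplex, localisation, rate of convergence.

**Mathematics Subject Classifications.** 90C26, 65K05.

## 1. Introduction

Multidimensional bisection (MB), due to Wood [12, 13], encloses the global minima of a Lipschitz function of $n$ variables in a shrinking union of simplexes. The projection of this union onto the domain is the localisation. Let $E$ be the set of global minimisers, $A$ the set of accumulation points of the evaluation points, and $L_\infty$ the intersection of the localisations. Extending a univariate result of Basso [3], Zhang, Wood and Baritompa ([14], Theorem 5.2) proved that $A=E=L_\infty$ if every iteration evaluates the deepest point of every component of the localisation. They motivated this block-sequential strategy by a univariate example in which the usual deepest point strategy loses both equalities. Later work has determined the cost of certifying the minimum value [1, 4, 5, 15], but we know of no later result on the localisations of MB.

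This paper shows that the picture changes when $n\ge2$. In §2 we describe the algorithms, our standing assumptions, and a screening test which uses only evaluations already made. In §3 we ask "Which strategies converge in the domain?" All those whose variation tends to zero do: $A=E$, and the screened localisations decrease to $E$. In §4 we ask "How quickly?" For raw reduction, and for complete reduction with the deepest point strategy, we bound the function on the screened localisation in terms of the variation. The bound is linear, except for complete reduction with an exact Lipschitz constant, where we obtain an exponent which tends rapidly to one as $n$ grows. In §5 we show that, with complete reduction, the block-sequential strategy can be exponentially slower, and we relate the results to the literature.

## 2. The Algorithms and the Screening Test

Throughout, $n\ge2$ and $f:R^n\to R$ has Lipschitz constant $M>0$ in the Euclidean norm. Let
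$$\mathcal O=\{(x,y)\in R^{n+1}: y\ge M\|x\|\}.$$
If $P$ is on the graph of $f$, then the interior of $P-\mathcal O$ misses the graph.

### 2.1. AN INFORMAL ACCOUNT

MB removes the smaller cone $P-\nabla$, where $\nabla$ is a simplicial cone inscribed in $\mathcal O$. Domain convergence can fail when a simplex is created with its apex exactly at the minimum level, since the deepest point strategy may never return to it.

For $n=1$ the two cones coincide, and the data need not reveal whether such an apex is a global minimum. For $n\ge2$ they touch only along $n+1$ rays. A new apex never lies on one of these rays, so the evaluation which creates it also proves that it lies below the graph. The screening test collects this unused information.

### 2.2. A FORMAL ACCOUNT

Let $u_1,\dots,u_{n+1}$ be unit vectors in $R^n$ with $u_i\cdot u_j=-1/n$ for $i\ne j$. We identify $(x,y)$ with the vector $q$ of its *dual coordinates*
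$$q_i=y+nM\,u_i\cdot x,\qquad i=1,\dots,n+1 .$$
Up to scale, these are the coordinates of Baritompa [2]. We call $\bar q=y$ the *level* of $q$. Since $\sum u_i=0$ and $\sum (u_i\cdot x)u_i=(n+1)x/n$,
$$\bar q=\frac{\sum q_i}{n+1},\qquad Mx=\frac{\sum q_iu_i}{n+1},\qquad 2\sum_{i<j}q_iq_j=n(n+1)\big(y^2-M^2\|x\|^2\big).\tag{1}$$
Hence
$$q\in\operatorname{int}\mathcal O\iff \sum_i q_i>0\ \text{ and }\ \sum_{i<j}q_iq_j>0.\tag{2}$$
Inequalities between vectors are read in dual coordinates, and $a<p$ means that $a_i<p_i$ for all $i$. The coordinate vectors are $e_i$, and $\nabla=\{q\ge0\}\subseteq\mathcal O$.

After $k$ iterations the algorithm holds the least evaluation $\alpha_k$ and a finite *system* $\mathcal S_k$ of simplexes $\{q\ge a:\bar q\le\alpha_k\}$. A simplex with apex $a=(x,y)$ has *height* $h=\alpha_k-y$. Its *projection* onto $R^n$ is the regular simplex $x+(h/M)\operatorname{co}\{u_i\}$. The *localisation* $L_k$ is the union of these projections. The least level of an apex is $\beta_k$, and the *variation* is $V_k=\alpha_k-\beta_k$.

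THE INITIAL SYSTEM

The feasible set is $H=c+r\{\sum t_iu_i:0\le t_i\le1\}$, with $r>0$. Put $\alpha=\min f(H)$ and $E=\{x\in H:f(x)=\alpha\}$. We evaluate $f$ at the points $v_i=c-ru_i$ of $H$ and set $\alpha_0=\min f(v_i)$.

The system $\mathcal S_0$ is one simplex, whose apex $a^0$ has the same $i$th dual coordinate as $(v_i,f(v_i))$, for each $i$. It contains $E\times\{\alpha\}$ ([13], Proposition 6.1). Its projection is $C_0$. As in ([14], Assumption 2.1), we require the minimum over $C_0$ to occur in $H$, in the following sense.

ASSUMPTION 2.1. *$f>\alpha$ on $C_0\setminus H$.*

We have $\beta_0=\sum f(v_i)/(n+1)-nMr$. If $x=c+r\sum t_iu_i\in E$ and $\bar t$ is the mean of the $t_i$, then
$$\|x-c\|^2=r^2\frac{n+1}{n}\sum(t_i-\bar t)^2\le nr^2 .$$
The mean of the $\|v_i-x\|^2$ is therefore at most $(n+1)r^2$, and the mean of the $f(v_i)$ is at most $\alpha+Mr\sqrt{n+1}$. As $n-\sqrt{n+1}>1/4$,
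$$Mr/4\le\alpha-\beta_0\le V_0\le nMr.\tag{3}$$

REDUCTION

To *cut* a simplex with apex $a$ at a point $p>a$ is to replace it by its *children*, which have the apexes
$$a+(p_i-a_i)e_i,\qquad i=1,\dots,n+1.$$
If $a\not<p$ no cut takes place. The same rule is used in polyblock methods [11].

We count each evaluation as an iteration. In iteration $k\ge1$ the *strategy* chooses a simplex of $\mathcal S_{k-1}$, with apex $b_k=(z_k,y_k)$. We put $P_k=(z_k,f(z_k))$ and $\alpha_k=\min\{\alpha_{k-1},f(z_k)\}$, reduce the system, and truncate it at level $\alpha_k$. The *deepest point* strategy has $y_k=\beta_{k-1}$. The four forms of reduction in [14] are as follows.

1. *Raw reduction* cuts the chosen simplex at $P_k$.
2. *Complete reduction* cuts every simplex at $P_k$.
3. *Spherical* and *complete spherical reduction* modify these two forms when $f(z_k)\ge\alpha_{k-1}$. A simplex $T$ may be cut at an effective point $p\ge P_k$, depending on $T$. It may be deleted outright if it lies in the interior of $P_k-\mathcal O$.

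No form removes a point of $E\times\{\alpha\}$ [12, 14], so $\beta_k\le\alpha\le\alpha_k$. The only other property of an effective point which we use is
$$T\cap(p-\nabla)\subseteq P_k-\mathcal O.\tag{4}$$
On the top of $T$ this is the requirement which defines $p$ ([14], §3). Any other point $q$ of $T\cap(p-\nabla)$ satisfies $q\le q'$, where $q'$ is the point at which the segment from $q$ to $p$ meets the top. So (4) follows.

We adopt one tie-breaking rule.

CONVENTION 2.1. *If an effective point would leave a child of height exactly zero, then $P_k$ is used in its place for that simplex.*

In the two complete forms, no apex is less than $P_k$ after iteration $k$. Thus for $k<l$,
$$b_l\not<P_k,\qquad\text{and so}\qquad nM\|z_l-z_k\|\ge f(z_k)-y_l .\tag{5}$$
For complete reduction, induction on $k$ shows that the union of $\mathcal S_k$ is
$$\{q\ge a^0:\ \bar q\le\alpha_k,\ \ q\not<P_j\text{ for all }j\le k\}.\tag{6}$$

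SCREENING

Let $G_k(x)=\max_{1\le j\le k}\{f(z_j)-M\|x-z_j\|\}$ be the lower envelope of $f$ used by Mladineo [8].

DEFINITION 2.1. (Screening). A simplex of $\mathcal S_k$ with apex $(x,y)$ is *shadowed* if $G_k(x)+y>2\alpha_k$. The *screened localisation* $L_k^*$ is the union of the projections of the unshadowed simplexes, and $L^*_\infty=\bigcap_{k\ge1}L_k^*$.

This is the deletion test $f(x)-y>2h$ of spherical reduction ([14], Definition A.3), with $G_k(x)$ in place of a new evaluation.

Any point $(x',y')$ of the simplex has $M\|x'-x\|\le y'-y$, so $G_k(x')+y'\ge G_k(x)+y$. It follows that a shadowed simplex contains no point of the graph, and that all its descendants are shadowed. Hence the $L_k^*$ are nested compact sets containing $E$. Unless we say otherwise, shadowed simplexes stay in the system, so screening has no effect on the run.

## 3. Convergence

The following lemma is where $n\ge2$ is essential.

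LEMMA 3.1. *If a simplex with apex $(x,y)$ is created in iteration $k$, then*
$$f(z_k)-M\|z_k-x\|>y.$$

*Proof.* Let the apex be $a'=a+(p_i-a_i)e_i$, where $a<p$ is the apex of the parent $T$. Choose distinct indices $j$ and $l$, both different from $i$. For small $\epsilon>0$ the point $q=a'+\epsilon(e_j+e_l)$ satisfies $a\le q\le p$.

If $p=P_k$, then $P_k-q\in\nabla\subseteq\mathcal O$. Otherwise the child has positive height by Convention 2.1. Then $q\in T$ for small $\epsilon$, and $P_k-q\in\mathcal O$ by (4).

By (2), $e_j+e_l$ is interior to the convex cone $\mathcal O$. So $P_k-a'=(P_k-q)+\epsilon(e_j+e_l)$ is interior to $\mathcal O$, as required. □

By this lemma and (3), every apex lies strictly below the graph. In particular the *gap* $t_k=f(z_k)-y_k$ is positive, and the chosen simplex is always cut or deleted. Also $\beta_k<\alpha$ for all $k$, since a point of $E\times\{\alpha\}$ lies in a simplex and is not its apex.

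LEMMA 3.2. *For every strategy and every form of reduction, $t_k\to0$. Consequently $V_k\to0$ if a deepest simplex is chosen infinitely often.*

*Proof.* Fix $\delta>0$. In the complete forms, $P_k=b_k+t_k(1,\dots,1)$ and (5) show that every later $b_l$ differs from $b_k$ by at least $t_k$ in some coordinate. The $b_k$ are bounded, so $t_k\ge\delta$ only finitely often.

In the other two forms a simplex is cut only when it is chosen. By the Lipschitz condition, the value of $f(x)-y$ at the apex of a child is at most its value at the apex of the parent. So if a chosen simplex has gap at least $\delta$, every cut in its ancestry raised the level by at least $\delta/(n+1)$. It therefore belongs to one of boundedly many generations. These hold finitely many simplexes, each chosen at most once.

Finally, $V_k$ is non-increasing, and $V_k\le t_k$ when a deepest simplex is chosen. □

We take $A$ to be the set of accumulation points of the sequence $\{z_k\}$, as in the proof of ([14], Theorem 5.2).

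THEOREM 3.1. *Let $n\ge2$, and let Assumption 2.1 and Convention 2.1 hold. For any of the four forms of reduction and any strategy for which $V_k\to0$, in particular the deepest point strategy,*
$$A=E=L^*_\infty .$$
*Moreover, only finitely many points of $L_\infty$ lie outside any given neighbourhood of $E$. These statements remain true if shadowed simplexes are deleted during the run. If all of them are deleted at each iteration, then $A=E=L_\infty$.*

*Proof.* Since $V_k\to0$, both $\alpha_k$ and $\beta_k$ tend to $\alpha$. Now $\alpha\le f(z_k)\le\alpha_{k-1}+t_k$, so $f(z_k)\to\alpha$ by Lemma 3.2. Assumption 2.1 then gives $A\subseteq E\subseteq L_\infty^*$.

Take $x\in L_\infty$. The simplexes of the successive systems whose projections contain $x$ form an infinite, finitely branching tree. By König's lemma there is a chain $T_k\in\mathcal S_k$ of such simplexes, each a truncation of its predecessor or of a child of its predecessor. If $x\in L_\infty^*$ the chain can be chosen unshadowed, because the ancestors of an unshadowed simplex were unshadowed. Since $V_k\to0$, the apexes $(x_k,y'_k)$ of the $T_k$ converge to $(x,\alpha)$.

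*Case 1*: the chain is cut infinitely often. At each such iteration Lemma 3.1 gives $M\|z_k-x_k\|<f(z_k)-y_k'$. The right side tends to zero, so $x\in A$.

*Case 2*: the chain is cut finitely often. Its apex is then eventually $(x,\alpha)$. By (3) this is not the initial apex, so it was created in some iteration $j$, and
$$f(z_j)-M\|z_j-x\|>\alpha.\tag{7}$$
Since $\alpha_k\to\alpha$, it follows that $T_k$ is shadowed for large $k$.

An unshadowed chain must fall under Case 1. Thus $L^*_\infty\subseteq A$, and the three sets are equal.

A point $x$ of $L_\infty\setminus E$ falls under Case 2, and (7) gives $f(x)-\alpha<2(f(z_j)-\alpha)$. On $C_0$, outside a neighbourhood of $E$, the function $f-\alpha$ is bounded away from zero. Only finitely many iterations $j$ can therefore create such points there, and each creates finitely many.

Deleting shadowed simplexes removes no point of $E\times\{\alpha\}$, and affects neither the two lemmas nor this argument. □

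REMARKS. (i) The theorem is false for $n=1$, where the deepest point strategy can have $A\ne E$ ([14], Figure 10).

(ii) Screening cannot be omitted. Take $M=r=1$, $c=0$ and $f(x)=\min\{d,\min_i\|x-v_i\|\}$. Here $d=n\omega/(1-\omega)$ with $\omega=(n/(n+1))^J$, and $J$ is so large that $d\le1/2$. Then $\alpha_k=\alpha=0$, and $f=d$ on the ray through $u_1$.

Under raw reduction the successive children in direction $u_1$ have apex levels $d-(d+n)(n/(n+1))^j$. The $J$th has apex $(nu_1,0)$. The deepest point strategy creates it, since $\beta_k\to0$, and never chooses it, since $\beta_k<0$. Thus $nu_1\in L_\infty\setminus E$.

(iii) In our notation the *block-sequential* strategy proceeds in *rounds*. A round lists the components of the localisation and visits them in turn, choosing in each the deepest simplex which remains, if any. For $n\ge2$, its convergence follows from Theorem 3.1.

Indeed, at the end of a round each height is at most the largest gap of that round, so $V_k\to0$. A point of $L_\infty\setminus E$ would be the centre of a closed ball containing no other point of $L_\infty$. The boundary of this ball would eventually miss $L_k$. The ball would then receive an evaluation in every round, contrary to $A=E$.

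## 4. Performance

For $k\ge1$ let
$$\rho_k=\max_{x\in L_k^*}\ \min_{1\le j\le k}\|x-z_j\|.$$
This number measures both equalities of Theorem 3.1. Every global minimiser is within $\rho_k$ of an evaluation point. Also $G_k\le\alpha_k+2V_k$ on $L_k^*$, and $f(x)\le G_k(x)+2M\|x-z_j\|$ for each $j\le k$, so
$$E\subseteq L_k^*\subseteq\{x: f(x)\le\alpha+3V_k+2M\rho_k\}.\tag{8}$$
Inclusions of this kind are standard; see for example [10]. The problem is to bound $\rho_k$ for a strategy which makes no attempt to reduce it. In this section $C$ denotes positive constants depending only on $n$.

THEOREM 4.1. *Let $n\ge2$, let Assumption 2.1 hold, and let $k\ge1$.*

(*i*) *For raw reduction with any strategy,*
$$M\rho_k\le\frac{n+1}{n-1}\,V_k .$$

(*ii*) *Let $\kappa=(n+1)!/(n-1)^n$. For complete reduction with the deepest point strategy, shadowed simplexes being kept in the system,*
$$M\rho_k\le C\,(Mr)^{\kappa/(1+\kappa)}\,V_k^{1/(1+\kappa)}.$$
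*If $f$ also has a Lipschitz constant $m<M$, which need not be known, then*
$$M\rho_k\le C\,(1-m/M)^{-\kappa}\,V_k .$$

*Proof.* Dividing $f$ by $M$, we may take $M=1$.

(i) Let an unshadowed simplex of $\mathcal S_k$ have apex $(x,y)$ and height $h$. It was created in some iteration $j$. With $\tau=t_j/(n+1)$ we have $\|x-z_j\|=\tau$ and $f(z_j)=y+n\tau$. Therefore
$$y+(n-1)\tau\le G_k(x)\le y+2h.$$
Each point of the projection is thus within $\tau+h\le(n+1)h/(n-1)$ of $z_j$.

(ii) Write $V=V_k>0$, let $(x,y)$ be the apex of an unshadowed simplex of $\mathcal S_k$, and put $s=\min_{j\le k}\|x-z_j\|$. We may suppose that $s>0$. Since $z_1$ is the centre of $C_0$, (3) gives $s\le nr$.

Let $m\le1$ be a Lipschitz constant of $f$. Put $X=\min\{2nr,\,3s/(1-m)\}$, the second term being infinite if $m=1$. Then $X\ge2s$. We shall prove that
$$s\le C\,V\,(X/s)^\kappa.\tag{9}$$
Each point of the projection is within $s+V$ of an evaluation point, and $V\le nr$, so both assertions follow from (9).

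The idea is that a certain region near $x$ has been removed at every scale between $V$ and $s$. Each evaluation can remove only a small share of it, and few evaluations can take part.

Fix $\eta\in(0,1/(4n)]$, depending only on $n$, such that
$$\theta=\frac{1+\eta}{1-\eta}\quad\text{and}\quad\lambda=\frac{n+1}{n+\eta}\quad\text{satisfy}\quad\theta^{n-1}\le(n+1)\ln\lambda .$$
This is possible because $(n+1)\ln(1+1/n)>1$. Put $\sigma_1=2(n+1)V/\eta$ and $\sigma_2=\eta s/(1+\eta)$. If $\sigma_2\le\sigma_1$ then (9) holds, so suppose that $\sigma_1<\sigma_2$.

Let $o=(x,\alpha_k+V)$. As the simplex is unshadowed, $G_k(x)\le\alpha_k+V$. That is,
$$P_j-o\notin\operatorname{int}\mathcal O\qquad\text{for all }j\le k.\tag{10}$$

*Step 1: test points.* We have $o\ge a^0$, and by (3) the coordinates of $o-a^0$ have mean at least $r/4$. Relabel so that $o_1-a^0_1\ge r/4$. For $w=(w_2,\dots,w_{n+1})$ write $\sigma=\sum w_i$, and put
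$$W=\{w>0:\sigma_1<\sigma<\sigma_2\},\qquad q(w)=\big(-(1+\eta)\sigma,\,w_2,\dots,w_{n+1}\big).$$
For $w\in W$ we have $(1+\eta)\sigma<\eta s\le r/4$, so $o+q(w)\ge a^0$. The level of this point is $\alpha_k+V-\eta\sigma/(n+1)<\beta_k$, so it is not in the system. By (6), $q(w)<P_j-o$ for some $j\le k$. We then say that $p=P_j-o$ *covers* $w$. Call $p$ *active* if it covers some $w\in W$.

*Step 2: an active vector lies close to a coordinate axis.* Let $p=P_j-o$ be active. Then $p_i>0$ for all $i\ge2$. Since $n\ge2$, (2) and (10) force $p_1<0$. Write $p_1=-\nu$, so that $0<\nu<\eta s$.

Let $\mu$ be the largest coordinate of $p$, and fix an index at which it occurs, the *leading index*. Let $R$ be the sum of the other $n-1$ positive coordinates. By (1), $s\le\|z_j-x\|\le\max|p_i|$. Hence
$$\mu\ge s,\qquad \nu<\eta\mu,\qquad \bar p\ge\frac{(1-\eta)\mu}{n+1}>0.\tag{11}$$
Now (2) and (10) give $0\ge\sum_{i<l}p_ip_l\ge\mu R-\nu(\mu+R)$, and so
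$$R\le\frac{\nu}{1-\eta}.\tag{12}$$

*Step 3: an active vector covers little of $W$.* Give $W$ the measure $\sigma^{-n}dw$. Its total mass is $\ln(\sigma_2/\sigma_1)/(n-1)!$.

If $p$ covers $w$, then $\sigma>\nu/(1+\eta)$, and $0<w_i<p_i$ for the $n-1$ non-leading indices $i\ge2$. The product of these $p_i$ is at most $(R/(n-1))^{n-1}$. Integrating first in the leading coordinate, and then using (12), we see that $p$ covers a mass of at most
$$\left(\frac{R}{n-1}\right)^{n-1}\frac1{n-1}\left(\frac{1+\eta}{\nu}\right)^{n-1}\le\frac{\theta^{n-1}}{(n-1)^n}.\tag{13}$$

*Step 4: there are few active vectors.* Let $p=P_j-o$ and $p'=P_l-o$ be active with the same leading index, where $j<l$. We use primes for the quantities belonging to $p'$.

We have $b_l-o=p'-t_l(1,\dots,1)$. This vector has negative level, because $y_l=\beta_{l-1}<\alpha$. Since $(1-\eta)^2>(n+1)\eta$,
$$t_l>\bar p'\ge\frac{(1-\eta)\mu'}{n+1}>\frac{\eta\mu'}{1-\eta}.$$
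The last quantity exceeds $R'$, by (11) and (12). It also exceeds $\nu$, since $\nu<\eta s\le\eta\mu'$. So $b_l-o$ is strictly less than $p$ in every non-leading coordinate. By (5) it cannot be so in the leading one, and therefore
$$\mu\le\mu'-t_l\le\mu'/\lambda.\tag{14}$$

We next bound $\mu$ from above. Both $z_j$ and $x$ lie in $C_0$, so $\|z_j-x\|\le2nr$. By (10), the evaluation nearest to $x$ has value at most $\alpha_k+V+s$. Comparing $f(z_j)$ with this value gives $\bar p\le2s+m\|z_j-x\|$. On the other hand, (1) gives
$$\|z_j-x\|\le\bar p+2\nu/(n+1)\le\bar p+s.$$
Thus $(1-m)\|z_j-x\|\le3s$, and so $\|z_j-x\|\le X$.

By (10), $\bar p\le\|z_j-x\|$, so (11) yields $s\le\mu\le2(n+1)X$. There are $n$ possible leading indices. By (14) the number of active vectors is therefore at most
$$n\,\frac{\ln(2(n+1)\lambda X/s)}{\ln\lambda}.$$

The active vectors cover $W$. Multiplying their number by (13), we obtain
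$$\ln\frac{\sigma_2}{\sigma_1}\le\frac{n!\,\theta^{n-1}}{(n-1)^n\ln\lambda}\,\ln\frac{2(n+1)\lambda X}{s}\le\kappa\ln\frac{2(n+1)\lambda X}{s}.$$
Since $\sigma_2/\sigma_1$ is a constant multiple of $s/V$, this is (9). □

We now convert the variation into a number of evaluations. The packing argument is that of [4] and [1], adapted to the simplicial cone. The integral goes back to [5].

COROLLARY 4.1. *In the setting of Theorem 4.1(ii), let $0<\epsilon\le Mr$. Then $V_k\le\epsilon$ whenever*
$$k\ge C M^n\int_{C_0}\frac{dx}{(f(x)-\alpha+\epsilon)^n}.$$
*If $f$ has a Lipschitz constant $m<M$, then for these $k$*
$$E\subseteq L_k^*\subseteq\{x:f(x)\le\alpha+C(1-m/M)^{-\kappa}\epsilon\}.$$

*Proof.* Take $M=1$ and put $\psi=f-\alpha+\epsilon$. Consider the iterations $l$ with $V_{l-1}>\epsilon$. For two of them, $j<l$, (5) gives
$$n\|z_l-z_j\|\ge f(z_j)-\beta_{l-1}\ge\max\{f(z_j)-\alpha,\epsilon\}\ge\psi(z_j)/2.$$
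Hence $\psi(z_l)\le(2n+1)\|z_l-z_j\|$, and the open balls of radius $\psi(z)/(4n+2)$ about these evaluation points $z$ are disjoint.

On the ball about $z$ we have $\psi\le2\psi(z)$. The regular simplex $C_0$ has circumradius $V_0$, and $\psi(z)\le6V_0$ by (3). Contracting $C_0$ towards $z$ shows that the ball meets $C_0$ in a volume of at least $\psi(z)^n/C$. Each ball thus contributes at least $1/C$ to the integral. This proves the first statement, and the second follows from (8) and Theorem 4.1. □

REMARKS. (i) In the setting of the corollary, $V_k=O(k^{-1/n})$ for every $f$. Suppose that $E$ is finite, and write $d_H$ for Hausdorff distance. If $m<M$ and $f-\alpha$ is at least a positive multiple of $\operatorname{dist}(\cdot,E)^2$ on $C_0$, the integral is $O(\epsilon^{-n/2})$ and $d_H(L_k^*,E)=O(k^{-1/n})$. If $f-\alpha$ is at least a positive multiple of $\operatorname{dist}(\cdot,E)$ on $C_0$, the integral is $O(\ln(1/\epsilon))$. Then $d_H(L_k^*,E)$ tends to zero geometrically, even when $M$ is the exact constant.

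(ii) The exponent $1/(1+\kappa)$ is $1/7$ for $n=2$, is $1/4$ for $n=3$, and exceeds $0.98$ for $n=10$. We do not know whether it can always be replaced by one. We have not obtained rates for the two spherical forms.

## 5. Context

The block-sequential strategy gives a large component no more attention than a tiny one. The next result shows how much this can cost.

THEOREM 5.1. *For each $n\ge2$ there are a domain $H$, a function $f$ with Lipschitz constant $M/10$ satisfying Assumption 2.1, and a constant $c_1>0$, such that the following hold for complete reduction after $N\ge2$ iterations.*

(*i*) *With the deepest point strategy, $d_H(L_N^*,E)=O(N^{-1/n})$.*

(*ii*) *With the block-sequential strategy of §3, whatever the order of the visits,*
$$d_H(L_N,E)\ge d_H(L_N^*,E)\ge c_1(\ln N)^{-2}.$$

The function and the proof are given in the Appendix.

REMARKS. (i) For $n=1$, Hansen, Jaumard and Lu [6, 7] studied the problem of enclosing all minimisers in a set of $\epsilon$-optimal points. Convergence conditions for general partition algorithms were given by Pintér [9]. Shihab, Akter and Sharma [10] bound the set of unexcluded points in terms of a covering radius like $\rho_k$, and add a coverage term to their selection rule.

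A linear bound is also elementary if MB is run with an inflated constant $M'>M$ and screened with $M$. This rests on the observation that $f(z)-M'\|z-x\|\ge\beta_k$ and $f(z)-M\|z-x\|\le\alpha_k$ together give $(M'-M)\|z-x\|\le V_k$. A coverage term and an inflated constant both change the run. Theorem 4.1 applies to the run exactly as it stands.

(ii) The integral in Corollary 4.1 also governs the cost of certifying the minimum value alone. Bachoc, Cesari and Gerchinovitz [1] proved this up to a logarithm when $m<M$, and Zhao [15] removed the logarithm.

Zhao's argument applies here. Suppose that $m<M$ and that some $N$ evaluations give a lower envelope of at least $\alpha-\epsilon$ on $H$. With $\psi=f-\alpha+\epsilon$, the balls of radius $\psi(z)/M$ about the evaluation points $z$ cover $H$. On each ball $\psi\ge(1-m/M)\psi(z)$, so $N\ge(M-m)^n\int_H\psi^{-n}\,dx/C$.

If $E$ is interior to $H$, the integral over $C_0\setminus H$ stays bounded as $\epsilon\to0$. Under these conditions, and up to a factor independent of $\epsilon$, the deepest point strategy with complete reduction encloses all of $E$ at the cost of certifying the value.

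## Appendix: A Test Function for the Block-Sequential Strategy

We prove Theorem 5.1. Take $M=r=1$ and $c=0$. In the interior of $H$ choose a closed ball $B$, and a segment of length $\ell_0$ at distance at least $8\ell_0$ from $B$ and from every $v_i$.

On the segment form a Cantor set $K$ by repeatedly keeping the two end tenths of each interval. In the interior of $B$ place open balls $B_1,B_2,\dots$, the *holes*, with radii $c_0j^{-2}$ and disjoint closures which do not meet the boundary of $B$. For small $c_0$ they fit along a diameter. Put
$$E=\{v_1,\dots,v_{n+1}\}\cup K\cup\Big(B\setminus\bigcup_jB_j\Big),\qquad f=\tfrac1{10}\operatorname{dist}(\cdot,E).$$
Then $E$ is the set of minimisers, Assumption 2.1 holds, and $\alpha_k=\alpha=0$ for all $k$. Part (i) follows from Corollary 4.1. We prove part (ii) in two steps.

*Step 1: the rounds lengthen exponentially.* In generation $g$ the set $K$ has $2^g$ pieces. Each has diameter $\ell=10^{-g}\ell_0$ and lies at distance at least $8\ell$ from the rest of $E$. Put $\Lambda=\max\{35,n/\ell_0\}$. We claim that there is an integer $D$, independent of $g$, with the following property.

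*Suppose that at the start of a round all components meeting a piece $J$ lie in one ball of radius $\Lambda\ell$. Then $D$ rounds later all components meeting $J$ lie within distance $3\ell$ of $J$.*

On the shell $Y=\{x:\ell\le\operatorname{dist}(x,J)\le3\ell\}$ we have $f\ge\ell/10$. By (5), evaluation points in $Y$ are at least $\ell/(10n)$ apart. Their number is thus at most some $Q$ depending only on $n$. Fix $0<\gamma\le1/10$ with $1/(2\gamma)>(Q+1)^{n+1}$.

Suppose that after $D$ rounds a component $Z$ meets $J$ and contains a point further than $3\ell$ from $J$. In each of these rounds an evaluation was made in the listed component containing $Z$, and so in the given ball. By (5), those made at apexes of level at most $-\gamma\ell$ are at least $\gamma\ell/n$ apart.

If $D$ is large enough, in terms of $n$, $\Lambda$ and $\gamma$ only, one of the chosen apexes therefore had level above $-\gamma\ell$. It was the deepest in its component. So every simplex now projecting into $Z$ has height less than $\gamma\ell$.

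Call a simplex of the present system *maximal* if no other properly contains it. The projections of maximal simplexes cover $Z$, and those which meet $Z$ have diameter at most $2\gamma\ell$. Since $Z$ is connected, at least $1/(2\gamma)$ of these, with distinct apexes, meet the set where $1.5\ell\le\operatorname{dist}(\cdot,J)\le2.5\ell$. Let $a=(x,y)$ be one such apex, so that
$$1.4\ell\le\operatorname{dist}(x,J)\le2.6\ell,\qquad y>-\ell/10.$$

By maximality, $a-\epsilon e_i$ lies outside the set (6) for every $i$ and every $\epsilon>0$. So for each $i$, either $a_i=a_i^0$, or some $P_j\ge a$ has $i$th coordinate $a_i$. In the second case
$$\|z_j-x\|-\ell/10<f(z_j)\le(2.6\ell+\|z_j-x\|)/10 .$$
Hence $\|z_j-x\|<0.4\ell$ and $z_j\in Y$. Each coordinate of $a$ thus has at most $Q+1$ possible values, so there are at most $(Q+1)^{n+1}$ such apexes. This contradicts the choice of $\gamma$ and proves the claim.

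The hypothesis of the claim holds at the outset for $g=0$, since $C_0$ has circumradius $n$. Its conclusion for a piece supplies the hypothesis for both subpieces, because $\Lambda\ge35$. After $D(g+1)$ rounds, therefore, at least $2^g$ components meet $K$, and each receives an evaluation in the next round. It follows that iteration $N$ belongs to a round numbered $O(\ln N)$.

*Step 2: each round enters at most one new hole.* After any iteration $k$, let $B'$ be $B$ with those holes removed which contain an evaluation point. Only finitely many are removed and $n\ge2$, so $B'$ is connected. Also $B\subseteq C_0$, since $C_0$ is convex and contains the boundary of $B$.

The open ball of radius $f(z_j)$ about $z_j$ is either empty or lies in the component of $R^n\setminus E$ containing $z_j$. Each hole is such a component, so the ball misses $B'$. Hence $G_k(x)\le0$ for $x\in B'$.

By (6), $(x,0)$ then lies in a simplex of $\mathcal S_k$. Its apex $(x',y')$ satisfies $G_k(x')+y'\le G_k(x)\le0$, so it is unshadowed. Thus $B'\subseteq L_k^*\subseteq L_k$.

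At the start of a round, all the holes not yet entered therefore lie in a single component, and that component receives at most one evaluation. By Step 1, after $N$ iterations some hole $B_j$ with $j=O(\ln N)$ has not been entered. Its centre lies in $L_N^*$, at distance $c_0j^{-2}$ from $E$. This proves part (ii). □
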